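# An Exponential Sample Threshold for Nuclear Norm Regularization with Linearly Mixed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2024) explain nuclear norm regularization through a model with $r$ invariant features and $m$ weaker spurious ones. In their model, a rank constraint gives perfect out-of-domain (OOD) accuracy when the extractor only rescales already separated features. We determine what remains of this guarantee when the features are linearly mixed and a full linear extractor is trained. We keep their distributions, fix $r$ and the spurious correlation $\gamma$, and let $d=r+m$ grow.

For an explicit $I=I(\gamma)>0$ and every sample size between a large multiple of $d$ and $e^{Im}/\mathrm{poly}(d)$, every nonzero optimal classifier has OOD accuracy near zero, whatever the regularization weight. No other nondecreasing penalty on the singular values, combined with any strictly convex symmetric loss of the margins, is accurate in both domains. The threshold is tight up to polynomial factors: with $e^{Im}\mathrm{poly}(d)$ samples, every linear classifier that fits the data succeeds. The lower bound holds with the same exponent for weight-decayed deep ReLU networks under orthogonal mixing, at global minimizers with small training loss. In contrast, the minimax sample complexity of the problem is $\Theta(d)$.

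## 1 Introduction

A classifier that must work in an unseen domain should use features whose relation to the label does not change. Shi et al. [1] propose to find such features by adding the nuclear norm of the feature matrix to the training loss, a method they call ERM-NU. Their hypothesis is that spurious features are less correlated with the label than invariant ones, so a low-rank representation will discard them. In a model satisfying this hypothesis, they show that rank-constrained empirical risk minimization (ERM) has 100% OOD accuracy, while weight decay can do far worse than chance.

The method is motivated by features that are mixed together, and its synthetic experiment trains a full matrix. The guarantee, however, is proved for a diagonal extractor that is given the unmixed features. This leaves a question:

> *How much of the guarantee survives when the extractor has to do the unmixing?*

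We answer it in the data model of [1], with a fixed number of invariant features, a fixed spurious correlation and growing dimension $d$.

- **An exponential lower bound for all monotone spectral penalties.** With a linear extractor and $Kd\le n\le e^{Im}/d^K$ samples, for a constant $K$, ERM-NU fails out of domain at every regularization weight. Using the exact rank does not repair this, and neither does another strictly convex symmetric loss (Theorem 1).
- **The threshold is tight.** With $e^{Im}d^{3r+5}$ samples, every linear classifier with zero training error succeeds (Theorem 2). Optimal regularization therefore lowers the threshold of the worst interpolating classifier by at most a polynomial factor.
- **Depth does not lower the exponent.** Under orthogonal mixing and weight decay, globally optimal ReLU networks with at least two hidden layers and small training loss fail for $d\le n\le e^{(I-\varepsilon)m}$ (Theorem 3).
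- **The data suffice much earlier.** For arbitrary learners, $\Theta(d)$ samples are necessary and sufficient (Theorem 4).

## 2 Method

### 2.1 Preliminaries

**Data distributions.** Fix $r\ge1$ and $\gamma\in(0,\frac12)$. Split $[d]$ into invariant coordinates $R$ and spurious coordinates $U$, of sizes $r$ and $m$. Let $\mathcal D_\gamma$ have density $\frac12-\gamma$ on $[-1,0)$ and $\frac12+\gamma$ on $[0,1]$.

The latent vector $z$ has independent coordinates. Those in $R$ are uniform on $[0,1]$. Those in $U$ follow $\mathcal D_\gamma$ in domain (ID) and $\mathcal D_{-\gamma}$ out of domain. These are the distributions of [1], whose condition $\gamma>3/\sqrt r$ is allowed but not needed. The label $y$ is uniform on $\{\pm1\}$ and independent of $z$. The input is
$$x=y\,Gz,$$
where $G$ is an unknown invertible matrix. The learner receives $n$ independent ID samples. We write $\mathrm{Acc}_{\rm id}(f)$ and $\mathrm{Acc}_{\rm ood}(f)$ for the probability that $yf(x)>0$ in the two domains.

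**Notation.** Constants $c,C,K>0$ depend only on $r$, $\gamma$ and the stated tolerance. "With high probability" means with probability tending to one as $d\to\infty$, uniformly over the stated range of $n$. The exponent in our results is
$$I=-\log\min_{s>0}\frac{\sinh s-2\gamma(\cosh s-1)}{s}.$$
This is the Cramér rate of $\mathcal D_\gamma$ at zero. For $\gamma=0.2$, the value in the synthetic experiment of [1], $I\approx0.065$.

### 2.2 Method description

**Objectives.** Let $\Phi(x)=Ax$ have any output dimension, and let $f(x)=a^\top\Phi(x)$. Let $\Phi(X)$ be the matrix with rows $\Phi(x_i)$. We study
$$F\big(y_1f(x_1),\dots,y_nf(x_n)\big)+\Psi(\Phi(X))+\omega\|A\|_F^2. \tag{1}$$
Here $F:\mathbb R^n\to\mathbb R$ is strictly convex and invariant under permutations. The *spectral penalty* $\Psi$ is any $[0,\infty]$-valued function of the singular values that is nondecreasing in each and finite at zero. Examples are the nuclear norm, the rank, a hard rank constraint and Schatten quasi-norms. ERM-NU takes $\Psi=\lambda\|\cdot\|_*$ and takes $F$ to be the average of the logistic loss $\ell(t)=\log(1+e^{-t})$.

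**Intuition.** Put $w=G^\top A^\top a$. The training margins form the vector $u(w)=(w\cdot z_i)_{i\le n}$, whose average we denote by $\bar u(w)$. A full extractor can compute the *spurious average*
$$\tau=v\cdot z,\qquad v=\frac{\mathbf 1_U}{\gamma m}.$$
This feature has rank one, and its margin is close to $1$ in domain and to $-1$ out of domain. We show that its training margins are less spread out, in the sense of majorization, than those of every substantially different classifier with the same average margin.

## 3 Theoretical Analysis

**Theoretical results.** Write $p\prec q$ if $p$ is a convex combination of permutations of $q$. Let $\bar\tau=\bar u(v)$. The main step is the following lemma.

**Lemma 1.** *For every $\eta\in(0,1]$ and every sufficiently large constant $K$, if $Kd\le n\le e^{Im}/d^K$, then the following holds with high probability. For all $w\neq0$ with $\|w\|\ge\eta|\bar u(w)|$, the vector $w^\circ=(\bar u(w)/\bar\tau)\,v$ satisfies $u(w^\circ)\prec u(w)$, and $u(w^\circ)$ is not a permutation of $u(w)$.*

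The lemma does not mention a loss or a penalty, so it applies to all of them on a single event.

**Theorem 1 (lower bound).** *For every $\varepsilon\in(0,\frac12)$ there is $K$ such that, if $Kd\le n\le e^{Im}/d^K$, the following holds with high probability, simultaneously for all $G,F,\Psi,a$ and $\omega\ge0$. When $\omega>0$, assume that $G$ has condition number at most $d^{1/3}$.*

*If $A$ minimizes (1) for the head $a$, then either $f\equiv0$ or one of $f$ and $-f$ satisfies*
$$\mathrm{Acc}_{\rm id}\ge1-\varepsilon,\qquad \mathrm{Acc}_{\rm ood}\le\varepsilon .$$
*For the logistic loss, it is $f$ itself.*

The head is arbitrary, so it may be fixed as in the analysis of [1], or trained under any penalty of its own. The conclusion also holds if $F$ and $\Psi$ are tuned on OOD data.

**Theorem 2 (tightness).** *If $n\ge e^{Im}d^{3r+5}$, then with high probability every linear classifier whose training margins are all positive has $\mathrm{Acc}_{\rm ood}\ge1-1/d$.*

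The training data are separable. Hence Theorem 2 covers ERM-NU with a fixed nonzero head, $\omega=0$ and sufficiently small $\lambda>0$.

Next consider a network with $h_0=x$ and $h_l=\mathrm{ReLU}(W_lh_{l-1}+b_l)$ for $l\le L$. Assume $L\ge2$ and that the first hidden layer has at least two units. Put $\Phi=h_L$ and $f=a^\top\Phi+b_0$. The objective is
$$\widehat{\mathcal L}+\Psi(\Phi(X))+\omega\Big(\|a\|^2+\sum_l\|W_l\|_F^2\Big),\qquad \widehat{\mathcal L}=\frac1n\sum_i\ell(y_if(x_i)). \tag{2}$$

**Theorem 3 (deep networks).** *Let $G$ be orthogonal, $0<\varepsilon<I$ and $d\le n\le e^{(I-\varepsilon)m}$. With high probability, for all such architectures, all $\Psi$ and all $\omega>0$, every global minimizer of (2) with $\widehat{\mathcal L}\le\frac1{10}$ has $\mathrm{Acc}_{\rm ood}\le C/d$. The constant does not depend on depth or width.*

Finally, we compare with the best possible learner.

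**Theorem 4 (minimax rate).** *For every $\varepsilon>0$ there are $c,K>0$ such that the following hold for large $d$.*

1. *If $n\ge Kd$, a learner based on kurtosis minimization has expected accuracy at least $1-\varepsilon$ in both domains, for every $G$.*
2. *If $n\le cd$, every learner has $\mathbb E[\mathrm{Acc}_{\rm id}+\mathrm{Acc}_{\rm ood}]\le1+\varepsilon$ for some $G$.*

**Discussions.** For a diagonal extractor, rank counts the latent features in use, and the spurious average has rank $m$. For a full extractor it has rank one. The correlation hypothesis of [1] holds for each latent feature, but a full extractor would need it for their linear combinations. In this model, the diagonal restriction is therefore essential to the guarantee.

Below the threshold, the invariant features and the spurious average both fit the sample. Theorem 1 says that the objective prefers the spurious average, and Theorem 4 says that the sample nevertheless identifies an invariant feature. All proofs are in Appendix B.

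## 4 Related Works

**Spectral regularization.** The data model and ERM-NU come from [1]. Its negative result concerns population ridge regression with a weight bounded from below. Zhou et al. [2] show that maximal coding rate reduction, another spectral objective, can fail out of domain. When the two domains have the same support, their failing encoder is nearly optimal, while the exact population optimizers succeed. Our domains also have the same support. We show that exact empirical optimizers fail, and we locate the sample size at which this stops.

**Spurious features and margins.** The observation that many weak features can be averaged into a strong but fragile one appears in Tsipras et al. [3] and, for OOD failure, in Nagarajan et al. [4]. Sagawa et al. [5] and Wald et al. [6] prove failures of overparameterized interpolating classifiers. Our lower bound does not require interpolation and extends to $n$ exponential in $d$. Puli et al. [7] show that uniform margins remove a shortcut when the stable feature equals the label and $n>d$. They encourage such margins with several losses, including spectral decoupling [8]. Spectral decoupling is an instance of (1), so Theorem 1 shows that it can fail when the stable feature determines the label but varies in size.

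**Techniques.** Dyer, Füredi and McDiarmid [9] showed that the Cramér transform governs the convex hull of exponentially many random points. Lemma 1 uses the same tilting idea, but compares whole margin distributions, uniformly in $w$ and with only polynomial losses. The class-averaging step in Theorem 3 is standard in work on neural collapse [10]. Kurtosis is a classical tool of independent component analysis [11], where linear sample complexity is known [12]. Theorem 4 adapts this tool to OOD accuracy and serves as a benchmark.

## 5 Conclusions

In the model of [1] with fixed $r$ and $\gamma$ and a full linear extractor, ERM-NU becomes reliable out of domain at $e^{Im}$ samples, up to polynomial factors. No objective of the form (1) improves this exponent, although $\Theta(d)$ samples identify an invariant feature. Extending the guarantee of [1] to mixed features at polynomial sample sizes requires further assumptions or a different kind of objective.

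# Appendix

## A Limitation

The results are asymptotic in $d$, and the constants are not optimized. Sample sizes between $cd$ and $Kd$ are not covered for linear extractors. Theorem 3 concerns global minimizers with weight decay and unpenalized biases, and we do not prove a matching upper bound for networks. The learner in Theorem 4 uses the fact that the invariant features have the smallest kurtosis, and we make no claim about its running time. Nothing here contradicts the diagonal result or the experiments of [1].

## B Proof of Theoretical Analysis

Let $P$ be the ID law of $z$, with mean $\mu$. Let $P_n$ be the empirical law, with mean $\bar z$. If $z\sim P$, then $(z_R,-z_U)$ has the OOD law. We write $w_U^\perp$ for the component of $w_U$ orthogonal to $\mathbf 1_U$. Throughout, $d$ is sufficiently large.

### B.1 Auxiliary lemmas

The law $\mathcal D_\gamma$ is that of $V-B$, where $V$ is uniform on $[0,1]$ and $B$ is an independent Bernoulli variable with mean $q=\frac12-\gamma$. We use five standard facts.

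**(F1)** [13] We have $p\prec p'$ if and only if the two vectors have equal sums and $\sum_i|p_i-t|\le\sum_i|p'_i-t|$ for all $t$. Given equal sums, the absolute value may be replaced, at each $t$, by the positive or the negative part.

**(F2)** [14] If $V$ is uniform on a unit cube, the density of $w\cdot V$ is at most $\sqrt2/\|w\|$. Conditioning on the Bernoulli variables gives the same bound for $w\cdot z$. In particular, either variable lies within $\|w\|/12$ of a given number with probability at most $\frac14$.

**(F3)** [15, Section 8.3; 16, Theorem 5.1] For any law on $\mathbb R^d$, with suprema over halfspaces $H$, we have $\sup_H|P_n(H)-P(H)|\le C\sqrt{d/n}$ with high probability. Moreover,
$$\Pr\Big[\sup_H\frac{P(H)-P_n(H)}{\sqrt{P(H)}}>\xi\Big]\le4(2n+1)^{d+1}e^{-n\xi^2/4}.$$
Take $\xi^2=m^3/(4n)$. If $\log n=O(m)$, then with high probability every halfspace satisfies
$$P(H)\ge m^3/n\quad\Longrightarrow\quad P_n(H)\ge P(H)/2. \tag{3}$$

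**(F4)** (Daniels' theorem [17, Chapter 9].) For a continuous law on $\mathbb R$ and $M\ge1$, the empirical distribution function exceeds $M$ times the true one somewhere with probability $1/M$.

**(F5)** [15, Theorem 4.6.1] Let an $N\times k$ matrix, $N\ge k$, have independent, centered, isotropic rows of bounded subgaussian norm. With probability at least $1-2e^{-t^2}$, all its singular values lie within $C(\sqrt k+t)$ of $\sqrt N$.

Let $\Lambda$ be the cumulant generating function of $\mathcal D_\gamma$, and put $J(t)=\sup_h\{ht\gamma-\Lambda(h)\}$. On $(-1/\gamma,1/\gamma)$, which contains $[-1,2]$, the function $J$ is smooth and strictly convex. It satisfies $J(1)=J'(1)=0$ and $J(0)=I$. Chernoff's bound reads
$$P\big(\sigma(\tau-t)\ge0\big)\le e^{-mJ(t)},\qquad\sigma=\operatorname{sign}(t-1). \tag{4}$$

**Lemma 2.** *There is $t_1\in(1,2)$ with $J(t_1)=I$.*

*Proof.* For odd $k\ge3$,
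$$\mathbb E(B-q)^k=q(1-q)\big[(1-q)^{k-1}-q^{k-1}\big]>0.$$
Since $V-\frac12$ is symmetric, $\Lambda_0(h)=\Lambda(h)-h\gamma$ satisfies $\Lambda_0(-h)>\Lambda_0(h)$ for $h>0$. Hence
$$J(0)=\max_{h>0}\{h\gamma-\Lambda_0(-h)\}<\sup_h\{h\gamma-\Lambda_0(h)\}=J(2).$$
The claim follows by continuity. ∎

The next lemma says that forcing $\tau$ to an atypical value leaves the other directions random.

**Lemma 3.** *There are $c,C_0>0$ such that for each $s\in[-1,2]$ there is an event $\mathcal E_s$, determined by $z_U$ and invariant under permutations of $U$, with the following properties.*

1. *$P(\mathcal E_s)\ge cm^{-1/2}e^{-mJ(s)}$.*
2. *On $\mathcal E_s$, $|\tau-s|\le C_0/m$. Consequently $\mathbb E[z_U\mid\mathcal E_s]=s'\mu_U$ with $|s'-s|\le C_0/m$.*
3. *For all $w_U$ and all $k\in\mathbb R$, $\mathbb E\big[|w_U\cdot z_U-k|\,\big|\,\mathcal E_s\big]\ge c\|w_U^\perp\|$.*

*Proof.* Choose $h$ with $\Lambda'(h)=s\gamma$. Let $Q$ make the coordinates in $U$ independent, each with density $e^{hz-\Lambda(h)}$ relative to $\mathcal D_\gamma$. Uniformly in $s$, the parameter $h$ is bounded and the coordinate variance under $Q$ is at least some $\nu>0$.

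Let $T=\sum_{j\in U}(z_j-s\gamma)$. By the Berry–Esseen theorem, $Q(|T|\le C_1)\ge2m^{-1/2}$ for a large constant $C_1$. The sample variance
$$S^2=\frac1{m(m-1)}\sum_{j<l}(z_j-z_l)^2$$
has mean at least $\nu$ and variance $O(1/m)$ under $Q$. Thus $\mathcal E_s=\{|T|\le C_1,\ S^2\ge\nu/2\}$ has $Q(\mathcal E_s)\ge m^{-1/2}$. Since $dP/dQ=e^{-mJ(s)-hT}$, property 1 follows. Property 2 follows from $\tau-s=T/(\gamma m)$ and exchangeability.

For property 3, exchangeability gives $\mathbb E[(z_j-z_l)^2\mid\mathcal E_s]\ge\nu$ for $j\ne l$. As $|z_j-z_l|\le2$, we get $\mathbb E[|z_j-z_l|\mid\mathcal E_s]\ge\nu/2$.

A uniformly random pair in $U$ has $\mathbb E(w_j-w_l)^2=2\|w_U^\perp\|^2/(m-1)$. So some collection of $\lfloor m/2\rfloor$ disjoint pairs has $\sum(w_j-w_l)^2\ge\|w_U^\perp\|^2$.

Swap $z_j$ and $z_l$ in each of these pairs independently with probability $\frac12$. This preserves the conditional law. It turns $w_U\cdot z_U-k$ into a term that does not depend on the swaps, plus
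$$\tfrac12\sum\pm(w_j-w_l)(z_j-z_l)$$
with independent uniform signs. Adding a constant to a symmetric variable cannot reduce its mean absolute value. Khintchine's inequality and then Jensen's inequality give the lower bound
$$c\,\mathbb E\Big[\Big(\sum(w_j-w_l)^2(z_j-z_l)^2\Big)^{1/2}\,\Big|\,\mathcal E_s\Big]\ge\frac{c\nu}2\|w_U^\perp\|.\qquad∎$$

### B.2 Majorization by the spurious average

*Proof of Lemma 1.* In this proof, $c$ and $C$ do not depend on $K$.

**Step 1: events on the sample.** For large $K$, with high probability, (3) and the following all hold.

- **(S1)** $\|\bar z-\mu\|\le K^{-1/2}$ and $\frac1n\sum_i|\tau_i-1|\le m^{-1/4}$.
- **(S2)** $\frac1n\sum_i|w\cdot z_i-t|\ge\|w\|/24$ for all $w$ and $t$.
- **(S3)** $P_n(\sigma(\tau-t)\ge0)\le me^{-mJ(t)}$ for all $t\ne1$, where $\sigma=\operatorname{sign}(t-1)$.

Indeed, $\|\bar z-\mu\|^2$ is a sum of $d$ independent terms, each with mean at most $1/(3n)$ and variance $O(n^{-2})$. Also $\mathbb E|\tau-1|=O(m^{-1/2})$. The inequalities of Chebyshev and Markov give (S1). By (F2) and (F3), at least half the samples have $|w\cdot z_i-t|\ge\|w\|/12$, which gives (S2). Finally, (S3) follows from (4) and (F4), applied to $\pm\tau$.

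**Step 2: normalization.** If $\bar u(w)=0$, then $u(w^\circ)=0\prec u(w)$, and $u(w)\ne0$ by (S2). Otherwise, multiply $w$ by a nonzero scalar so that $\bar u(w)=\bar\tau$. This does not affect the claim. Now $w^\circ=v$ and $\|w\|\ge\eta/2$. By (S1),
$$|w\cdot\mu-1|\le2K^{-1/2}\|w\|,\qquad |w_U\cdot\mu_U|\le|w\cdot\mu|+\sqrt r\,\|w\|\le C\|w\|. \tag{5}$$
The component of $w$ along $\mathbf 1_U$ has length $|w_U\cdot\mu_U|/(\gamma\sqrt m)=o(\|w\|)$. Therefore
$$\max\big(\|w_R\|,\|w_U^\perp\|\big)\ge\|w\|/2. \tag{6}$$

**Step 3: central levels.** Let $\delta=\eta/100$. If $|t-1|\le\delta$, then
$$\frac1n\sum_i|\tau_i-t|\le\delta+m^{-1/4}<\frac\eta{48}\le\frac1n\sum_i|w\cdot z_i-t|.$$
This is the inequality in (F1) for these $t$. Because it is strict, the two margin vectors are not permutations of each other.

**Step 4: reduction for the tails.** For $|t-1|\ge\delta$, let $\sigma=\operatorname{sign}(t-1)$, $Y=\sigma(w\cdot z-t)$ and $H=\{Y\ge0\}$. It suffices to prove
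$$P_n\big(\sigma(\tau-t)\ge0\big)\le P_n(H). \tag{7}$$
Integrating (7) over all levels beyond $t$ then gives the one-sided form of (F1).

We may assume that the left side of (7) is at least $1/n$. By (S3),
$$e^{-mJ(t)}\ge\frac1{nm},\qquad\text{so}\qquad J(t)\le I-(K-1)\frac{\log m}m. \tag{8}$$
Convexity gives $J(t)\ge I-|J'(0)|\,t$. Together with Lemma 2, this shows
$$c(K-1)\frac{\log m}m\le t<t_1<2. \tag{9}$$

**Step 5: reaching level $t$ from a cheaper event.** Let $\kappa\le\delta/4$ be a small constant, and put
$$s=t-\sigma\kappa t,\qquad\rho=(2-t_1)t/4.$$
Then $s$ lies between $t$ and $1+\sigma\delta/2$. In particular $t/2\le s\le t_1$, so $[s/2-\rho,s/2+\rho]\subseteq[0,1]$. Define
$$\mathcal E=\mathcal E_s\cap\{|z_j-s/2|\le\rho\text{ for all }j\in R\}.$$
By (9), $2\rho\ge1/m$. Hence $P(\mathcal E)\ge cm^{-r-1/2}e^{-mJ(s)}$.

Given $\mathcal E$, the blocks $z_R$ and $z_U$ are independent, and $z_R$ is uniform on a cube of side $2\rho$. Apply (F2) conditionally on $z_U$, and Lemma 3 conditionally on $z_R$. With (6), this gives
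$$\mathbb E[|Y|\mid\mathcal E]\ge\max\big(\rho\|w_R\|/8,\ c\|w_U^\perp\|\big)\ge c_1t\|w\|,$$
where $c_1$ depends only on $\gamma$.

On the other hand, $\mathbb E[z\mid\mathcal E]=(s\mu_R,s'\mu_U)$. By (5) and (9),
$$\big|\mathbb E[Y\mid\mathcal E]\big|\le\kappa t+s|w\cdot\mu-1|+\frac{C\|w\|}m\le\Big(\frac{2\kappa}\eta+\frac4{\sqrt K}+o(1)\Big)t\|w\|.$$
Fix $\kappa$ small and then take $K$ large, so that this is at most $c_1t\|w\|/2$. Then $\mathbb E[Y_+\mid\mathcal E]\ge c_1t\|w\|/4$. Since $Y\le\sqrt d\,\|w\|+2\le C\sqrt m\,\|w\|$, we obtain $P(H\mid\mathcal E)\ge ct/\sqrt m$. Using (9) again,
$$P(H)\ge m^{-r-3}e^{-mJ(s)}.$$

**Step 6: comparison.** Between $s$ and $t$, we have $|J'|\ge\min_\pm|J'(1\pm\delta/2)|>0$. By (9),
$$m\big(J(t)-J(s)\big)\ge c\kappa tm\ge(r+7)\log m$$
once $K$ is large. With (8), this yields $P(H)\ge m^4e^{-mJ(t)}\ge m^3/n$. Now (3) and (S3) give
$$P_n(H)\ge\tfrac12m^4e^{-mJ(t)}\ge P_n\big(\sigma(\tau-t)\ge0\big).$$
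This proves (7). ∎

### B.3 Optimal solutions below the threshold

*Proof of Theorem 1.* Choose $\eta$ with $\eta(1+\sqrt r)\le\frac12$ and $2\eta^2\le\varepsilon$. Work on the event of Lemma 1, including (S1). Let $A$ be a minimizer with $f\not\equiv0$. Put $\theta=A^\top a$ and $w=G^\top\theta$.

Suppose that $\|w\|\ge\eta|\bar u(w)|$. Define $\theta^\circ=G^{-\top}w^\circ$ and $A^\circ=a\theta^{\circ\top}/\|a\|^2$. The pair $(a,A^\circ)$ has margins $u(w^\circ)$. We compare the three terms of (1).

- By Lemma 1, symmetry and strict convexity, $F(u(w^\circ))<F(u(w))$.
- The new feature matrix has rank at most one, with top singular value $\|u(w^\circ)\|/\|a\|$. By majorization this is at most $\|u(w)\|/\|a\|=\|\Phi(X)a\|/\|a\|$, which is at most the top singular value of $\Phi(X)$. So $\Psi$ does not increase.
- We have $\|w^\circ\|\le C\|w\|/\sqrt m$. If $\omega>0$, the bound on the condition number gives $\|\theta^\circ\|\le\|\theta\|$. Hence $\|A^\circ\|_F\le\|\theta\|/\|a\|\le\|A\|_F$.

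This contradicts optimality, so $\|w\|<\eta|\bar u(w)|$.

Scale $w$ so that $\bar u(w)=1$, changing its sign if necessary. Then $\|w\|<\eta$, and (S1) shows that the ID mean margin $w\cdot\mu$ is at least $1-\eta$. The OOD mean margin is
$$-w\cdot\mu+2w_R\cdot\mu_R\le-1+\eta+\eta\sqrt r\le-\tfrac12.$$
In both domains the variance of the margin is at most $\eta^2/3$. Chebyshev's inequality gives both accuracy bounds.

For the logistic loss, no sign change is needed. If $\bar u(w)<0$, Jensen's inequality gives $F(u(w))>\ell(0)$, and $A=0$ would be strictly better. ∎

### B.4 Interpolating solutions above the threshold

*Proof of Theorem 2.* By discarding samples, assume $n=\lceil e^{Im}d^{3r+5}\rceil$. By (3), with high probability every unit vector $w$ with positive training margins satisfies
$$P(w\cdot z\le0)<m^3/n\le m^{-3r-2}e^{-Im}. \tag{10}$$

We claim that $\|w_U\|<m^{-2}$. Suppose otherwise. Let $b=\sum_{j\in U}w_j$ and $Y=-w_U\cdot z_U$. Choose $s=\pm2C_0/m$ with $sb\le0$. Lemma 3 gives
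$$\mathbb E[Y\mid\mathcal E_s]\ge\gamma C_0|b|/m,\qquad\mathbb E[|Y|\mid\mathcal E_s]\ge c\|w_U^\perp\|.$$
Since $\|w_U\|^2=\|w_U^\perp\|^2+b^2/m$, it follows that $\mathbb E[Y_+\mid\mathcal E_s]\ge2c_2\|w_U\|/\sqrt m$ for a constant $c_2>0$. Also $Y\le\sqrt m\,\|w_U\|$. Therefore
$$P\big(Y\ge c_2\|w_U\|/\sqrt m\ \big|\ \mathcal E_s\big)\ge c_2/m.$$

Independently, $z_R\in[0,m^{-3}]^r$ with probability $m^{-3r}$. When both events occur,
$$w\cdot z\le\sqrt r\,m^{-3}-c_2m^{-5/2}<0.$$
As $mJ(s)\le Im+C$, we get $P(w\cdot z\le0)\ge cm^{-3r-3/2}e^{-Im}$. This contradicts (10) and proves the claim.

Reversing the sign of $z_U$ therefore changes the margin by at most $2m^{-3/2}$. By (10) and (F2), the OOD error is at most $P(w\cdot z\le2m^{-3/2})\le1/d$. ∎

### B.5 Deep extractors

*Proof of Theorem 3.* Absorb $G$ into $W_1$, so that $x=yz$. Choose $t_0\in(0,1)$ with $J(t_0)=I-\varepsilon/2$. With high probability:

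- each class contains at least $2n/5$ samples;
- every $\tau_i$ is at least $t_0$, by (4) and a union bound;
- $\widehat\Sigma=\frac1n\sum_i(z_i-\mu)(z_i-\mu)^\top$ has operator norm at most $d^{2/3}$, because $\|\mathbb E\widehat\Sigma\|_{\rm op}\le1$ and $\mathbb E\|\widehat\Sigma-\mathbb E\widehat\Sigma\|_F^2\le16d^2/n\le16d$.

Take a global minimizer with $\widehat{\mathcal L}\le\frac1{10}$. Let $\phi_\pm$ and $f_\pm$ be the training means of $\Phi$ and $f$ in the two classes. Put
$$M=\min(f_+,-f_-),\qquad\xi=\phi_+-\phi_-,\qquad\Delta=f_+-f_-=a\cdot\xi.$$
Jensen's inequality gives $\frac25\ell(M)\le\widehat{\mathcal L}\le\frac1{10}$. Thus $M\ge1$, $\Delta>0$ and $\xi\ne0$. Define
$$\alpha=\frac\Delta{\|\xi\|}\le\|a\|,\qquad\beta=\frac{\|\xi\|}{t_0\gamma\sqrt m},\qquad N=\|a\|\prod_l\|W_l\|_F.$$

**Step 1: competitors.** For $s\in(0,1]$, let $\Phi_s(x)=s(\phi_-+\chi(x)\xi)$, where
$$\chi(x)=\frac{\mathrm{ReLU}(v\cdot x+t_0)-\mathrm{ReLU}(v\cdot x-t_0)}{2t_0}\in[0,1].$$
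The entries of $\Phi_s$ are nonnegative. The architecture realizes $\Phi_s$ with two units in the first layer and one unit in each intermediate layer. The product of the Frobenius norms is $s\beta$. By positive homogeneity, each norm can be made equal to $(s\beta)^{1/L}$.

On the sample, $\Phi_s(x_i)=s\phi_{y_i}$. Hence $\Phi_s(X)=s\Pi\Phi(X)$, where $\Pi$ is the orthogonal projection that averages rows within each class. No singular value increases, so $\Psi$ does not increase.

**Step 2: $N\le\alpha\beta$.** Give $\Phi_s$ the head $\Delta\xi/(s\|\xi\|^2)$. Choose the output bias so that the training outputs are $f_\pm$. By Jensen's inequality the loss does not increase. Optimality implies
$$\|a\|^2+\sum_l\|W_l\|_F^2\le\alpha^2/s^2+L(s\beta)^{2/L}\qquad(0<s\le1).$$
If $\alpha^L<\beta$, take $s=(\alpha^L/\beta)^{1/(L+1)}$. The right side becomes $(L+1)(\alpha\beta)^{2/(L+1)}$, and the AM–GM inequality gives $N\le\alpha\beta$. Otherwise take $s=1$ and write $\|a\|^2=\alpha^2+p$ with $p\ge0$. Then
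$$N^2\le(\alpha^2+p)\big(\beta^{2/L}-p/L\big)^L\le\alpha^2\beta^2\exp\big(p/\alpha^2-p/\beta^{2/L}\big)\le\alpha^2\beta^2.$$
In both cases $N\le\Delta/(t_0\gamma\sqrt m)$.

**Step 3: $\Delta\le CM$.** The inputs lie in $[-1,1]^d$, so $\|\xi\|\le2\sqrt d\prod_l\|W_l\|_F$. Hence $\prod_l\|W_l\|_F\ge s_0\beta$ for $s_0=t_0\gamma/3$. By AM–GM, replacing $\Phi$ by $\Phi_{s_0}$ and keeping $a$ increases neither penalty. With a centered output bias, all training margins then equal $s_0\Delta/2$. Optimality gives
$$\tfrac15e^{-M}\le\tfrac25\ell(M)\le\widehat{\mathcal L}\le e^{-s_0\Delta/2}.$$
Since $M\ge1$, we get $\Delta\le6M/s_0$. Therefore $N\le CM/\sqrt m$.

**Step 4: OOD accuracy.** Let $\widetilde W=W_1/\|W_1\|_F$. We have $|f(x)-f(x')|\le N\|\widetilde W(x-x')\|$. For every random vector $\zeta$, we also have $\mathbb E\|\widetilde W\zeta\|^2\le\|\mathbb E\zeta\zeta^\top\|_{\rm op}$. Applied within each training class, these facts give
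$$|f_y-f(y\mu)|^2\le\tfrac52N^2d^{2/3}=o(M^2).$$
Thus $yf(-y\mu)\le-M/2$ for both labels.

An OOD input $x=yz'$ differs from $-y\mu$ by $y(z'+\mu)$. The vector $z'+\mu$ has mean $\mathbf 1_R$, so its second moment matrix has operator norm at most $r+1$. Markov's inequality now gives
$$\mathrm{Acc}_{\rm ood}(f)\le4(r+1)N^2/M^2\le C/d.\qquad∎$$

### B.6 Minimax sample complexity

*Proof of Theorem 4(1).* **The learner.** For $i\le k=\lfloor(n-1)/2\rfloor$, define
$$e_i=\theta\cdot(y_{2i}x_{2i}-y_{2i-1}x_{2i-1})=w\cdot\zeta_i,$$
where $w=G^\top\theta$ and $\zeta_i=z_{2i}-z_{2i-1}$. Minimize $\frac1k\sum_i e_i^4$ subject to $\frac1k\sum_i e_i^2=1$. Among the minimizers, choose the one whose vector $(e_i)$ has the largest inner product with an independent standard Gaussian vector. This choice is almost surely unique. Call its latent weight vector $\hat w$. Output the resulting linear classifier, with its sign chosen to classify the last sample correctly.

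**Population kurtosis.** An invariant coordinate has excess kurtosis $-\frac65$. With $b=\frac14-\gamma^2$, a spurious coordinate has variance $\frac1{12}+b$ and fourth cumulant $-\frac1{120}+b-6b^2$. Since
$$-\tfrac1{120}+b-6b^2+\tfrac65\big(\tfrac1{12}+b\big)^2=\tfrac{24}5b\gamma^2>0,$$
its excess kurtosis is at least $-\frac65+g$ for some $g\in(0,\frac65]$. Let $p_j=w_j^2\operatorname{Var}(z_j)/\operatorname{Var}(w\cdot z)$. Additivity of cumulants gives
$$\operatorname{Kurt}(w\cdot\zeta)\ge3-\tfrac35\sum_{j\in R}p_j^2-\big(\tfrac35-\tfrac g2\big)\sum_{j\in U}p_j^2\ge\tfrac{12}5+\tfrac g2\Big(1-\max_{j\in R}p_j\Big). \tag{11}$$

**Empirical kurtosis.** Fix a small $\delta>0$. The variables $w\cdot\zeta$ of unit variance are uniformly subgaussian. So capping $(w\cdot\zeta)^4$ at a constant $T(\delta)$ lowers its mean by at most $\delta$. For large $K$, (F3) bounds the sampling error of the capped mean by $\delta$, and (F5) bounds the empirical second moment by $1+\delta$. Both bounds hold with high probability, uniformly in $w$. Every empirical kurtosis is therefore at least
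$$\frac{\operatorname{Kurt}(w\cdot\zeta)-2\delta}{(1+\delta)^2}.$$
A fixed invariant coordinate has empirical kurtosis at most $\frac{12}5+\delta$ with high probability. By (11), with high probability,
$$\sum_{l\ne j}\hat w_l^2\le C\delta\,\hat w_j^2,\qquad\text{where }j=\arg\max_{l\in R}|\hat w_l|, \tag{12}$$
and $C$ depends only on $\gamma$.

**Accuracy.** The coordinates of the $\zeta_i$ are independent and symmetric. Reversing one coordinate in every $\zeta_i$ reverses that coordinate of $\hat w$. Hence, given their absolute values, the coordinates of $\hat w$ have independent uniform signs.

Let $z'$ be an independent latent vector from either domain. On the event (12), Chebyshev's inequality over these signs shows that $\hat w\cdot z'$ fails to have the sign of $\hat w_j$ with probability at most
$$\int_0^1\min(1,C\delta/t^2)\,dt\le2\sqrt{C\delta}.$$
Apply this to the last training sample and to the test point. The expected error is at most $4\sqrt{C\delta}+o(1)$, which is below $\varepsilon$ for small $\delta$. ∎

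*Proof of Theorem 4(2).* Draw $G$ with independent standard Gaussian entries. For a fresh pair $(y,z)$, the input $x=yGz$ is an ID example with label $y$. The input $x'=yG(-z_R,z_U)$ is an OOD example with label $-y$. The expected sum of the two accuracies is therefore at most one plus the total variation distance between (sample, $y$, $x$) and (sample, $y$, $x'$).

Condition on all labels and latent vectors. Up to known signs, each observation matrix has $d$ independent centered Gaussian rows. Their covariance is the Gram matrix $\Gamma$, respectively $\Gamma'$, of the $n+1$ latent vectors. These matrices differ in at most $2n$ entries, each by at most $2r$.

Both matrices dominate $Z_UZ_U^\top$, where $Z_U=W+\gamma\mathbf 1\mathbf 1^\top$ is the $(n+1)\times m$ spurious block. For a unit vector $\xi$, projecting away from $\mathbf 1$ gives
$$\|Z_U^\top\xi\|\ge\|W^\top\xi\|-\|W\mathbf 1\|/\sqrt m.$$
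For small $c$, (F5) shows that the first term is at least $\sqrt m/4$ for all $\xi$, with high probability. By Markov's inequality, the second term is at most $\sqrt m/8$ except with probability $O((n+1)/d)$. Outside these exceptional events, both Gram matrices have least eigenvalue at least $m/64$.

With $D=\Gamma-\Gamma'$, the sum of the two Kullback–Leibler divergences between the observations is then
$$\tfrac d2\operatorname{tr}\big(D\Gamma^{-1}D\Gamma'^{-1}\big)\le Cd\|D\|_F^2/m^2\le Cn/d.$$
By Pinsker's inequality, the total variation distance is at most $C\sqrt{n/d}+o(1)$, which is at most $\varepsilon$ for small $c$. The resulting accuracy bound holds on average over $G$, so it holds for some invertible $G$. ∎
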